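# A SHORT PROOF OF THE LIMITING SPECTRAL LAW OF KERNEL MATRICES BUILT FROM COMPLEX OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mestre, Pereira and Gregoratti showed that the eigenvalue distribution of an inner product kernel matrix of complex Gaussian observations converges almost surely when sample size and dimension grow proportionally. The Stieltjes transform of the limit solves a quartic equation. A short, self-contained proof of this theorem is given here. It rests on one trace lemma for a column of the kernel matrix, which is checked by an explicit formula for plane waves and extended to all kernels by continuity. Block inversion then gives the quartic equation, as in the textbook proof of the Marchenko–Pastur law. No orthogonal polynomials, moment combinatorics or norm estimates for kernel matrices are used. The hypotheses are also weakened: square integrability of the kernel under the Gaussian measure is enough.

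***Index Terms***— Random kernel matrices, complex Gaussian data, Stieltjes transform, trace lemma.

## 1. INTRODUCTION

Many learning algorithms see the data only through a matrix whose entries are a non-linear function of pairwise inner products. Their performance depends on the spectrum of this matrix, which is therefore of interest when the number $n$ of observations and their dimension $p$ are both large.

For real data, El Karoui [1] treated a scaling in which only the behavior of the kernel near the origin matters off the diagonal. Cheng and Singer [2] considered the scaling in which the whole kernel matters, and obtained a cubic equation for the limiting Stieltjes transform. Their proof truncates an expansion of the kernel in $p$-dependent orthogonal polynomials and compares these with the Hermite polynomials. It bounds the norms of the resulting matrices by a fourth moment computation. It then removes one observation, splits all the others along its direction, and expands the remaining kernel matrix accordingly.

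Do and Vu [3] reached non-Gaussian data by comparison with [2]. Fan and Montanari [4] studied the spectral norm and identified the limit as a free convolution. Lu and Yau [5] and Dubova et al. [6] gave new resolvent proofs that cover polynomial growth of $n$ in $p$, and Speicher and Wendel [7] gave a cumulant approach to orthogonally invariant ensembles. The arguments in [5, 6, 7] also start from polynomial kernels.

Complex observations were studied by Mestre, Pereira and Gregoratti [8], who found that the equation becomes quartic. They describe their proof as an adaptation of [2]. More recently, Kanazawa [9] treated the related complex random feature model by Hermite expansions and a graphical moment method.

This paper proves the theorem of [8] by conditioning in the opposite order to [2]. After one observation is removed, all the others are held fixed. The resolvent of the remaining kernel matrix is then a fixed bounded matrix, and its structure never has to be examined. The kernel is approximated only inside a single column.

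Several ingredients have known sources. Concentration of quadratic forms in Lipschitz features is due to Louart, Liao and Couillet [10], who also list the covariances of trigonometric features. Entrywise linearization of such a covariance goes back to [1], and the two ideas have been combined for random feature models, for example in [11]. Lemma 1 below is the usual second moment argument for contiguity in the sense of Le Cam. The concentration and uniqueness arguments of Section 5.4 are standard, see [2, 12, 13]. The contribution is the way these ideas are combined into a direct proof for kernel matrices.

## 2. PROBLEM STATEMENT AND DEFINITIONS

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb C^p$ be the observations. Let $k:\mathbb C\to\mathbb C$ be a Borel function with $k(u^*)=k^*(u)$. We study the Hermitian $n\times n$ matrix $\mathbf K$ with entries

$$K_{ij}=\frac1{\sqrt p}\,k\!\left(\frac{\mathbf x_i^H\mathbf x_j}{\sqrt p}\right)\delta_{i\ne j}.\tag{1}$$

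A star denotes entrywise complex conjugation, also for matrices, and $(\cdot)^H$ denotes the conjugate transpose. Functions act on vectors entrywise. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $o_P(1)$ for a term tending to zero in probability. Constants $C$ do not depend on $n$ or $p$.

### 2.1. The linear part of a kernel

Let $\zeta\sim\mathcal{CN}(0,1)$. Let $\mathcal H$ be the Hilbert space of Borel functions $f:\mathbb C\to\mathbb C$ with $\mathbb Ef(\zeta)=0$ and $\|f\|_{\mathcal H}^2=\mathbb E|f(\zeta)|^2<\infty$. Its inner product is $\langle g,f\rangle=\mathbb E[g(\zeta)f^*(\zeta)]$. The functions $u$ and $u^*$ are orthonormal, so each $f\in\mathcal H$ has the orthogonal decomposition

$$f(u)=\tilde\alpha_f\,u+\alpha_f\,u^*+f^\perp(u),\qquad \tilde\alpha_f=\mathbb E[\zeta^*f(\zeta)],\quad \alpha_f=\mathbb E[\zeta f(\zeta)].\tag{2}$$

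### 2.2. Standard tools

Apart from elementary probability and linear algebra, we use three general facts.

*Gaussian Poincaré inequality* [14, Ch. 3]. If $\mathbf x\sim\mathcal{CN}(0,\mathbf I_p)$ and $F:\mathbb C^p\to\mathbb C$ is $L$-Lipschitz, then $\mathbb E|F(\mathbf x)-\mathbb EF(\mathbf x)|^2\le L^2$.

*Bounded differences inequality* [14, Ch. 6]. Suppose that a real function $F$ of $n$ independent random vectors changes by at most $c$ when any one of them is changed. Then $\mathbb P(|F-\mathbb EF|>\epsilon)\le2\exp(-2\epsilon^2/(nc^2))$.

*Stieltjes continuity theorem* [15]. Suppose that the Stieltjes transforms of a sequence of probability measures on $\mathbb R$ converge pointwise on $\mathbb C^+$ to $m$, and that $\mathrm i\eta\,m(\mathrm i\eta)\to-1$ as $\eta\to\infty$. Then the measures converge weakly to a probability measure with transform $m$.

## 3. MAIN RESULT

We make two assumptions.

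**(As1)** The observations are independent with law $\mathcal{CN}(0,\mathbf I_p)$.

**(As2)** The kernel satisfies $\mathbb E|k(\zeta)|^2<\infty$.

Define

$$\alpha=\mathbb E[\zeta k(\zeta)],\qquad\tilde\alpha=\mathbb E[\zeta^*k(\zeta)],\qquad\omega=\mathbb E|k(\zeta)-\mathbb Ek(\zeta)|^2-|\alpha|^2-|\tilde\alpha|^2.\tag{3}$$

Since $\zeta^*$ has the law of $\zeta$ and $k(u^*)=k^*(u)$, the numbers $\mathbb Ek(\zeta)$, $\alpha$ and $\tilde\alpha$ are real. By (2), $\omega\ge0$.

**Theorem 1.** *Assume (As1) and (As2), and let $n,p\to\infty$ with $n/p\to\gamma\in(0,\infty)$. For every $z\in\mathbb C^+$, the equation*

$$-\frac1m=z+\gamma\omega m+\left(\frac{|\tilde\alpha|^2}{1+\tilde\alpha\gamma m}+\frac{|\alpha|^2}{1+\alpha\gamma m}\right)\gamma m\tag{4}$$

*has exactly one solution $m=m(z)$ in $\mathbb C^+$. There is a unique probability measure $\xi$ with $m(z)=\int_{\mathbb R}(t-z)^{-1}d\xi(t)$. Almost surely, the empirical eigenvalue distribution of $\mathbf K$ converges weakly to $\xi$.*

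The proof is given in Section 5.

### 3.1. Recovering the original statement

The hypotheses of [8] include square integrability of $k(x+\mathrm iy)$ under $\mu_p\times\nu_p$, where $\mu_p$ and $\nu_p$ are the laws of the real and imaginary parts of $\mathbf x_1^H\mathbf x_2/\sqrt p$. This condition, for a single $p$, already implies (As2). Indeed, given $\sigma^2=\|\mathbf x_2\|^2/p$, each part has law $\mathcal N(0,\sigma^2/2)$. Both measures therefore have the density

$$\mathbb E\left[\frac{e^{-x^2/\sigma^2}}{\sigma\sqrt\pi}\right]\ge c\,\frac{e^{-x^2}}{\sqrt\pi},\qquad c=\mathbb E[\sigma^{-1}1_{\{\sigma\ge1\}}]>0,$$

and so $\mathbb E|k(\zeta)|^2\le c^{-2}\iint|k|^2\,d\mu_p\,d\nu_p<\infty$.

The parameters in [8] are written in terms of the bivariate Hermite coefficients $a_{q,r}$ of $k$, with $a_{0,0}=0$. The first normalized Hermite polynomial is $\sqrt2x$, so

$$\alpha=\frac{a_{1,0}+\mathrm ia_{0,1}}{\sqrt2},\qquad\tilde\alpha=\frac{a_{1,0}-\mathrm ia_{0,1}}{\sqrt2}.$$

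Parseval's identity gives $\omega=\sum_{q,r}|a_{q,r}|^2-|a_{1,0}|^2-|a_{0,1}|^2$. Hence Theorem 1 contains [8, Theorem 1], and the uniformity and convergence conditions imposed there on the expansion of $k$ can be dropped. (The domain of integration $\mathbb R^+$ printed in [8] should read $\mathbb R$, as the semicircle examples show.)

### 3.2. Recovering the real valued equation

Take $k(u)=g(\sqrt2\operatorname{Re}u)/\sqrt2$ with $g$ real. As observed in [8], $\mathbf K$ is then the kernel matrix of $g$ for real Gaussian data in dimension $2p$. For $N\sim\mathcal N(0,1)$, put $a=\mathbb E[Ng(N)]$. Then $\alpha=\tilde\alpha=a/2$ and $\omega=(\operatorname{Var}g(N)-a^2)/2$. The two fractions in (4) merge, which gives the cubic equation of [2].

## 4. PARTICULARIZATION TO TWO KERNEL FUNCTIONS

For $k(x+\mathrm iy)=\operatorname{sign}x+\mathrm i\operatorname{sign}y$, formula (3) gives $\alpha=0$, $\tilde\alpha=2/\sqrt\pi$ and $\omega=2-4/\pi$, in agreement with [8].

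For $k(u)=\exp(-\lambda|u|^2)$, we have $\alpha=\tilde\alpha=0$. The limit is the semicircle law with variance

$$\gamma\omega=\frac{\gamma\lambda^2}{(1+2\lambda)(1+\lambda)^2}.$$

Theorem 1 applies to every $\lambda>-1/2$. The range $-1/2<\lambda<0$ lies outside the hypotheses of [8]. In that range the off-diagonal entries of $\mathbf K$ have infinite mean for every $p$.

## 5. PROOF OF THEOREM 1

Write $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]$ and $\mathbf W=\mathbf X^H\mathbf X/p$. Each $W_{ij}-\delta_{ij}$ is an average of $p$ independent, identically distributed, centered variables with bounded fourth moment. Hence

$$\mathbb E|W_{ij}-\delta_{ij}|^4\le Cp^{-2}.\tag{5}$$

It follows that

$$\mathbb E\sum_j|W_{ji}|^2\le C,\qquad\mathbb E\|\mathbf W\|\le\mathbb E\|\mathbf W\|_F\le C\sqrt n,\qquad\frac1n\operatorname{tr}\mathbf W=1+o_P(1).\tag{6}$$

In the next two subsections, $\mathbf x\sim\mathcal{CN}(0,\mathbf I_p)$ is independent of $\mathbf X$, and $\mathbf y=\mathbf X^H\mathbf x/\sqrt p$. This vector has two simple descriptions:

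- Given $\mathbf x$, its law is $\mathcal{CN}(0,\sigma^2\mathbf I_n)$, where $\sigma^2=\|\mathbf x\|^2/p$.
- Given $\mathbf X$, its law is $\mathcal{CN}(0,\mathbf W)$.

### 5.1. A law of large numbers

**Lemma 1.** *For every $f\in\mathcal H$, $\;n^{-1}\|f(\mathbf y)\|^2\to\|f\|_{\mathcal H}^2$ in probability.*

*Proof.* Fix $\epsilon>0$ and let $B_n$ be the set of $\mathbf u\in\mathbb C^n$ with $\big|n^{-1}\|f(\mathbf u)\|^2-\|f\|_{\mathcal H}^2\big|>\epsilon$. Its probability $\beta_n$ under $\mathcal{CN}(0,\mathbf I_n)$ tends to zero by the weak law of large numbers.

For $0<\sigma^2<2$, the density of $\mathcal{CN}(0,\sigma^2\mathbf I_n)$ with respect to $\mathcal{CN}(0,\mathbf I_n)$ has second moment

$$\left(\int_{\mathbb C}\frac{e^{-(2/\sigma^2-1)|u|^2}}{\pi\sigma^4}\,d^2u\right)^{n}=\big(1-(\sigma^2-1)^2\big)^{-n}.$$

Since $\mathbb E(\sigma^2-1)^2=1/p$, the event $(\sigma^2-1)^2>M/p$ has probability at most $1/M$. Off this event, apply the Cauchy–Schwarz inequality conditionally on $\mathbf x$. For $p>M$ this gives

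$$\mathbb P(\mathbf y\in B_n)\le\frac1M+\Big(1-\frac Mp\Big)^{-n/2}\sqrt{\beta_n}.$$

The factor in front of $\sqrt{\beta_n}$ tends to $e^{\gamma M/2}$. Let $n\to\infty$ and then $M\to\infty$. □

### 5.2. The trace lemma

**Lemma 2.** *Let $\mathbf A$ be an $n\times n$ matrix that is a measurable function of $\mathbf X$, with $\|\mathbf A\|\le1$. For $f,g\in\mathcal H$, put*

$$\boldsymbol\Sigma=\langle g^\perp,f^\perp\rangle\,\mathbf I_n+\tilde\alpha_g\tilde\alpha_f^*\,\mathbf W+\alpha_g\alpha_f^*\,\mathbf W^*.$$

*Then*

$$D_n(f,g):=\frac1pf(\mathbf y)^H\mathbf A\,g(\mathbf y)-\frac1p\operatorname{tr}(\mathbf A\boldsymbol\Sigma)=o_P(1).$$

*Proof. Step 1: reduction to plane waves.* The form $D_n$ is sesquilinear. For positive semidefinite $\mathbf B$ we have $|\operatorname{tr}(\mathbf{AB})|\le\operatorname{tr}\mathbf B$. By (2) and the Cauchy–Schwarz inequality, the moduli of the three coefficients in $\boldsymbol\Sigma$ sum to at most $\|f\|_{\mathcal H}\|g\|_{\mathcal H}$. Lemma 1 and (6) therefore give

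$$|D_n(f,g)|\le2\gamma\|f\|_{\mathcal H}\|g\|_{\mathcal H}+o_P(1).$$

Apply this bound to the last two terms of

$$D_n(f,g)=D_n(f_1,g_1)+D_n(f-f_1,g)+D_n(f_1,g-g_1),$$

with $f_1,g_1$ close to $f,g$ in $\mathcal H$. It follows that we need only prove the lemma for $f,g$ in a family whose linear span is dense.

We take the centered plane waves

$$e_s(u)=\exp\big(|s|^2+2\mathrm i\operatorname{Re}(s^*u)\big)-1,\qquad s\in\mathbb C.$$

They are bounded and Lipschitz. They belong to $\mathcal H$ because

$$\mathbb E\exp(2\mathrm i\operatorname{Re}U)=\exp(-\mathbb E|U|^2)\tag{7}$$

for every circularly symmetric Gaussian variable $U$. If $h\in\mathcal H$ is orthogonal to all of them, the integrable function $h(u)e^{-|u|^2}$ has zero Fourier transform, so $h=0$. Their span is thus dense. From now on, $f=e_s$ and $g=e_t$, and constants may depend on $s$ and $t$.

*Step 2: concentration.* Fix $\mathbf X$. The vectors $f(\mathbf y)$ and $g(\mathbf y)$ have norm at most $C\sqrt n$, and they are $C\|\mathbf W\|^{1/2}$-Lipschitz functions of $\mathbf x$. Hence $p^{-1}f(\mathbf y)^H\mathbf Ag(\mathbf y)$ is Lipschitz in $\mathbf x$ with constant $C\sqrt n\,\|\mathbf W\|^{1/2}/p$. By the Poincaré inequality, its conditional variance is at most $Cn\|\mathbf W\|/p^2$, whose expectation tends to zero by (6). Therefore

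$$\frac1pf(\mathbf y)^H\mathbf Ag(\mathbf y)=\frac1p\operatorname{tr}(\mathbf A\boldsymbol\Phi)+o_P(1),\qquad\boldsymbol\Phi=\mathbb E\big[g(\mathbf y)f(\mathbf y)^H\mid\mathbf X\big].\tag{8}$$

*Step 3: the conditional mean.* Applying (7) to $t^*y_i$, $-s^*y_j$ and their sum gives

$$\Phi_{ij}=a_ib_j\big(e^{\theta_{ij}}-1\big)+(a_i-1)(b_j-1),\tag{9}$$

where

$$a_i=e^{|t|^2(1-W_{ii})},\qquad b_j=e^{|s|^2(1-W_{jj})},\qquad\theta_{ij}=st^*W_{ij}+s^*t\,W_{ij}^*.$$

Gaussian integration by parts gives $\tilde\alpha_{e_s}=\mathrm is^*$ and $\alpha_{e_s}=\mathrm is$. Thus $\Sigma_{ij}=\theta_{ij}$ for $i\ne j$. On the diagonal, both $\Phi_{ii}$ and $\Sigma_{ii}$ equal $\langle g,f\rangle$ when $W_{ii}=1$. Consequently,

$$|\Phi_{ij}-\Sigma_{ij}|\le C\big(|W_{ii}-1|^2+|W_{jj}-1|^2+|W_{ij}|^2\big)\quad(i\ne j),$$

$$|\Phi_{ii}-\Sigma_{ii}|\le C|W_{ii}-1|.$$

When the deviations on the right are at most one, these bounds are Taylor's formula applied to (9). Otherwise they hold because $|\Phi_{ij}|\le\sup|f|\sup|g|$, while $\Sigma_{ij}$ grows at most linearly in $|W_{ij}|$.

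By (5), $\mathbb E\|\boldsymbol\Phi-\boldsymbol\Sigma\|_F^2\le C(n^2/p^2+n/p)$, which is bounded. Since $\|\mathbf A\|_F\le\sqrt n$,

$$\frac1p\big|\operatorname{tr}\big(\mathbf A(\boldsymbol\Phi-\boldsymbol\Sigma)\big)\big|\le\frac{\sqrt n}p\|\boldsymbol\Phi-\boldsymbol\Sigma\|_F=o_P(1).$$

Together with (8), this proves the lemma. □

### 5.3. Three equations for three traces

Fix $z\in\mathbb C^+$, and write $\eta=\operatorname{Im}z$ and $\mathbf G=(\mathbf K-z\mathbf I_n)^{-1}$, so that $\|\mathbf G\|\le1/\eta$. Define

$$m_n=\frac1n\operatorname{tr}\mathbf G,\qquad\tilde r_n=\frac1n\operatorname{tr}(\mathbf{GW}),\qquad r_n=\frac1n\operatorname{tr}(\mathbf{GW}^*).$$

The first of these is the Stieltjes transform of the empirical eigenvalue distribution. By the first bound in (6), the diagonal entries of $\mathbf{GW}$ and $\mathbf{GW}^*$ are bounded in $L^2$, and so are $\tilde r_n$ and $r_n$.

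By the resolvent identity, a Hermitian perturbation of $\mathbf K$ of rank $d$ changes $\mathbf G$ by a matrix of rank at most $d$. That matrix has norm at most $2/\eta$, so the change in $m_n$ satisfies

$$|\Delta m_n|\le\frac{2d}{n\eta}.\tag{10}$$

Adding a real constant $c$ to $k$ adds $c(\mathbf 1\mathbf 1^T-\mathbf I_n)/\sqrt p$ to $\mathbf K$. This changes $m_n$ by at most $2/(n\eta)+|c|/(\eta^2\sqrt p)$ and leaves (3) unchanged. We may therefore assume that $k\in\mathcal H$, in which case $\omega=\|k^\perp\|_{\mathcal H}^2$. The same bound covers the bounded $p$-dependent centering constants used in [8].

Now separate the last observation. With $\mathbf y=[\mathbf x_1,\dots,\mathbf x_{n-1}]^H\mathbf x_n/\sqrt p$, we have

$$\mathbf K=\begin{bmatrix}\mathbf K_0&\mathbf v\\\mathbf v^H&0\end{bmatrix},\qquad\mathbf W=\begin{bmatrix}\mathbf W_0&\mathbf w\\\mathbf w^H&W_{nn}\end{bmatrix},\qquad\mathbf v=\frac{k(\mathbf y)}{\sqrt p},\quad\mathbf w=\frac{\mathbf y}{\sqrt p}.$$

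Put $\mathbf G_0=(\mathbf K_0-z\mathbf I_{n-1})^{-1}$. Block inversion gives $G_{nn}=-(z+\mathbf v^H\mathbf G_0\mathbf v)^{-1}$ and

$$\mathbf G=\begin{bmatrix}\mathbf G_0&0\\0&0\end{bmatrix}+G_{nn}\begin{bmatrix}-\mathbf G_0\mathbf v\\1\end{bmatrix}\begin{bmatrix}-\mathbf v^H\mathbf G_0&1\end{bmatrix}.\tag{11}$$

In particular,

$$\begin{aligned}-1&=G_{nn}\,(z+\mathbf v^H\mathbf G_0\mathbf v),\\(\mathbf{GW})_{nn}&=G_{nn}\,(W_{nn}-\mathbf v^H\mathbf G_0\mathbf w),\\(\mathbf{GW}^*)_{nn}&=G_{nn}\,(W_{nn}-\mathbf v^H\mathbf G_0\mathbf w^*).\end{aligned}\tag{12}$$

The last term in (11) has rank one and norm at most $2/\eta$. Hence $|\operatorname{tr}(\mathbf{GW})-\operatorname{tr}(\mathbf G_0\mathbf W_0)|\le2\|\mathbf W\|/\eta$, and (6) yields

$$\frac1p\operatorname{tr}(\mathbf G_0\mathbf W_0)=\gamma\tilde r_n+o_P(1).$$

In the same way, $p^{-1}\operatorname{tr}(\mathbf G_0\mathbf W_0^*)=\gamma r_n+o_P(1)$ and $p^{-1}\operatorname{tr}\mathbf G_0=\gamma m_n+o_P(1)$.

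Apply Lemma 2 to the first $n-1$ observations, with $\mathbf x=\mathbf x_n$, $\mathbf A=\eta\mathbf G_0$ and $f=k$. The choices $g(u)=k(u)$, $u$ and $u^*$ give

$$\begin{aligned}\mathbf v^H\mathbf G_0\mathbf v&=\gamma(\omega m_n+\tilde\alpha^2\tilde r_n+\alpha^2r_n)+o_P(1),\\\mathbf v^H\mathbf G_0\mathbf w&=\gamma\tilde\alpha\,\tilde r_n+o_P(1),\\\mathbf v^H\mathbf G_0\mathbf w^*&=\gamma\alpha\,r_n+o_P(1).\end{aligned}$$

Insert these into (12), and use $|G_{nn}|\le1/\eta$ and $W_{nn}=1+o_P(1)$. For $i=n$, the three variables

$$\begin{gathered}1+G_{ii}\big(z+\gamma(\omega m_n+\tilde\alpha^2\tilde r_n+\alpha^2r_n)\big),\\(\mathbf{GW})_{ii}-G_{ii}(1-\gamma\tilde\alpha\tilde r_n),\qquad(\mathbf{GW}^*)_{ii}-G_{ii}(1-\gamma\alpha r_n)\end{gathered}$$

then tend to zero in probability. They are bounded in $L^2$, so their expectations tend to zero too. These expectations do not depend on $i$, because the observations are exchangeable. Averaging over $i$ gives

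$$\begin{gathered}\mathbb E\big[1+m_n\big(z+\gamma(\omega m_n+\tilde\alpha^2\tilde r_n+\alpha^2r_n)\big)\big]\to0,\\\mathbb E\big[\tilde r_n(1+\gamma\tilde\alpha m_n)-m_n\big]\to0,\qquad\mathbb E\big[r_n(1+\gamma\alpha m_n)-m_n\big]\to0.\end{gathered}\tag{13}$$

### 5.4. Passing to the limit

*Concentration.* Changing one observation changes one row and one column of $\mathbf K$, which is a perturbation of rank at most two. By (10) and the bounded differences inequality, applied to real and imaginary parts,

$$\mathbb P(|m_n-\mathbb Em_n|>\epsilon)\le4\exp(-n\eta^2\epsilon^2/16).$$

Thus $m_n-\mathbb Em_n\to0$ in $L^2$ and, by the Borel–Cantelli lemma, almost surely.

*The equation.* Let $(m,\tilde r,r)$ be any limit point of the bounded sequence $(\mathbb Em_n,\mathbb E\tilde r_n,\mathbb Er_n)$. Since $\tilde r_n$ and $r_n$ are bounded in $L^2$, we may replace $m_n$ by $\mathbb Em_n$ in (13). We obtain

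$$m\big(z+\gamma(\omega m+\tilde\alpha^2\tilde r+\alpha^2r)\big)=-1,\qquad\tilde r(1+\gamma\tilde\alpha m)=m,\qquad r(1+\gamma\alpha m)=m.$$

The first identity gives $m\ne0$. The other two then show that $1+\gamma\tilde\alpha m$ and $1+\gamma\alpha m$ are nonzero. Eliminating $\tilde r$ and $r$ yields (4). We have $\operatorname{Im}m\ge0$, and $m$ cannot be real, since (4) would then make $z$ real. So $m\in\mathbb C^+$.

*Uniqueness.* Equation (4) has the form

$$-\frac1m=z+\sum_{j=1}^3c_j\psi_j(m),\qquad\psi_j(m)=\frac m{1+d_jm},$$

with $c_j\ge0$ and $d_j\in\mathbb R$. Taking imaginary parts shows that every solution in $\mathbb C^+$ satisfies

$$\sum_jc_j|\psi_j(m)|^2=1-\frac{\eta|m|^2}{\operatorname{Im}m}<1.$$

If $m\ne m'$ were two such solutions, subtracting their equations would give $\sum_jc_j\psi_j(m)\psi_j(m')=1$. This contradicts the Cauchy–Schwarz inequality. The solution $m(z)$ is therefore unique. It follows that $\mathbb Em_n(z)\to m(z)$, and hence $m_n(z)\to m(z)$ almost surely.

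*Weak convergence.* Almost surely, this convergence holds at every point of a countable dense subset of $\mathbb C^+$. It extends to all of $\mathbb C^+$, because the functions $m_n$ and $m=\lim\mathbb Em_n$ are $\eta^{-2}$-Lipschitz on $\{\operatorname{Im}z\ge\eta\}$. Finally, $|m(\mathrm i\eta)|\le1/\eta$, so (4) gives

$$1+\mathrm i\eta\,m(\mathrm i\eta)=-m(\mathrm i\eta)\sum_jc_j\psi_j\big(m(\mathrm i\eta)\big)\to0\qquad(\eta\to\infty).$$

The Stieltjes continuity theorem completes the proof of Theorem 1. □

## 6. CONCLUSIONS

The quartic law of [8] follows from one trace lemma and block inversion, for every fixed Hermitian kernel that is square integrable under the Gaussian measure. The proof also explains the degree of the equation. In quadratic forms, a column of $\mathbf K$ behaves like a vector with covariance $p^{-1}(\omega\mathbf I+\tilde\alpha^2\mathbf W+\alpha^2\mathbf W^*)$, and each of $\mathbf W$ and $\mathbf W^*$ contributes one fraction to (4). For real data these two matrices coincide, so the equation is cubic.

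The argument is qualitative and uses Gaussianity. It does not replace the results on other distributions, extreme eigenvalues, polynomial scalings and convergence rates in [3–6].

## 7. REFERENCES

[1] N. El Karoui, "The spectrum of kernel random matrices," *Annals of Statistics*, vol. 38, no. 1, pp. 1–50, 2010.

[2] X. Cheng and A. Singer, "The spectrum of random inner-product kernel matrices," *Random Matrices: Theory and Applications*, vol. 2, no. 4, 2013.

[3] Y. Do and V. Vu, "The spectrum of random kernel matrices: universality results for rough and varying kernels," *Random Matrices: Theory and Applications*, vol. 2, no. 3, 2013.

[4] Z. Fan and A. Montanari, "The spectral norm of random inner-product kernel matrices," *Probability Theory and Related Fields*, vol. 173, pp. 27–85, 2019.

[5] Y. M. Lu and H.-T. Yau, "An equivalence principle for the spectrum of random inner-product kernel matrices with polynomial scalings," arXiv:2205.06308, 2022.

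[6] S. Dubova, Y. M. Lu, B. McKenna, and H.-T. Yau, "Universality for the global spectrum of random inner-product kernel matrices in the polynomial regime," arXiv:2310.18280, 2023.

[7] R. Speicher and A. Wendel, "Entrywise application of non-linear functions on orthogonally invariant matrices," arXiv:2412.06943, 2024.

[8] X. Mestre, R. Pereira, and D. Gregoratti, "Asymptotic spectral behavior of kernel matrices in complex valued observations."

[9] T. Kanazawa, "Widely linear Gaussian equivalence for complex-valued random features," arXiv:2611.37636, 2026.

[10] C. Louart, Z. Liao, and R. Couillet, "A random matrix approach to neural networks," *Annals of Applied Probability*, vol. 28, no. 2, pp. 1190–1248, 2018.

[11] Z. Fan and Z. Wang, "Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks," in *Advances in Neural Information Processing Systems*, vol. 33, 2020.

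[12] A. Guntuboyina and H. Leeb, "Concentration of the spectral measure of large Wishart matrices with dependent entries," *Electronic Communications in Probability*, vol. 14, pp. 334–342, 2009.

[13] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.

[14] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

[15] J. S. Geronimo and T. P. Hill, "Necessary and sufficient condition that the limit of Stieltjes transforms is a Stieltjes transform," *Journal of Approximation Theory*, vol. 121, no. 1, pp. 54–60, 2003.
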